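# THE EXACT CONDITIONING THRESHOLD FOR DUAL ISOPE-TYPE ALGORITHMS IN ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

Dual ISOPE (Integrated System Optimization and Parameter Estimation) algorithms estimate the gradient of a plant with $n\ge2$ inputs from its last $n+1$ set-points. They keep the condition number of the matrix of set-point differences at most $a$. It is proved that a globally convergent deterministic algorithm obeying this constraint exists if and only if $a\ge a_n=(\sqrt{n-1}+\sqrt{n+3})/2$. Below $a_n$, the steps of every admissible sequence decay geometrically. From $a_n$ on, an explicit algorithm with estimated gradients reaches $\varepsilon$-stationarity in $O(\varepsilon^{-2})$ measurements. Here the performance function is bounded below and has a Lipschitz gradient, and the feasible set may be the whole space or any convex body. For unconstrained problems, $a>a_n$ and a large penalty, it suffices to restrict the original iteration, suitably started, to two segments of its conditioning set. The unmodified algorithm can fail: it can stall on an active bound when $n=2$ and $a>1+\sqrt2$, and its conditioning set can become empty when $n\ge3$ and $a\ge a_n$.

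**Keywords:** optimizing control, dual control, modifier adaptation, condition number, global convergence

## 1. Introduction

This paper determines how strict the conditioning constraint of a dual ISOPE algorithm can be before convergence becomes impossible. The ISOPE method (Roberts, 1979) optimizes the steady state of a plant by repeatedly solving a model problem corrected with plant derivatives. Its convergence with known derivatives was established by Brdyś *et al.* (1987). To avoid separate experiments for these derivatives, Brdyś and Tatjewski (1994) proposed computing them from the last $n+1$ set-points. Each new set-point must then keep the condition number of an $n\times n$ difference matrix at most $a$.

Tadej and Tatjewski (2001) analyzed this dual algorithm for $n=2$. They showed that its subproblems remain feasible. For the linearized, unconstrained version with exact gradients and a large penalty, they proved that the gradient tends to zero when $a$ exceeds approximately $3.52$. They also noticed that $a<(1+\sqrt5)/2$ forces the steps to shrink. Their threshold lies below the values of 5 to 10 which they recommend in practice. They left open the cases of more than two inputs, of an optimum on the boundary, and of a nonlinear model.

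The method has since developed into modifier adaptation, surveyed by Marchetti *et al.* (2016). Gao and Engell (2005) monitor the same condition number and add perturbations when needed. Marchetti *et al.* (2010) constrain a bound on the gradient error instead. The usual guarantee for such schemes is optimality upon convergence, with accurate gradients (see Bunin *et al.*, 2013).

Global convergence and complexity bounds are available for derivative-free trust-region methods (Conn *et al.*, 2009; Scheinberg and Toint, 2010; Chaudhry *et al.*, 2026), whose ideas have entered modifier adaptation (del Rio-Chanona *et al.*, 2020). Those methods choose which samples to retain and do not constrain every $n+1$ consecutive experiments. We know of no convergence theorem under the dual ISOPE constraint for $n\ge3$, for active constraints, or for estimated gradients.

The main result (Theorem 3) is that the existence of a globally convergent dual algorithm is decided by the number

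$$a_n=\frac{\sqrt{n-1}+\sqrt{n+3}}{2},\qquad \sqrt n<a_n<\sqrt{n+1}. \tag{1}$$

First, for $a<a_n$, no sequence obeying the constraint travels farther than a fixed multiple of its initial spread. The recommended values of $a$ therefore limit the size of the plant: $a=5$ permits global convergence for at most 24 inputs, and $a=10$ for at most 99.

Second, the threshold is attained for smooth performance functions that are bounded below. Two algorithms are given. Both choose their initial set-points, use estimated gradients and admit nonlinear models. One is the original iteration on a subset of the conditioning set, and converges without constraints for $a>a_n$ and a large penalty (Theorem 1). The other works even at $a=a_n$, and handles convex constraints and small measurement errors (Theorem 2).

Third, the original algorithm has to be changed. Enlarging $a$ does not extend its convergence to active bounds (Theorem 4), or its feasibility to $n\ge3$ (Proposition 5).

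Several tools are borrowed. Moving a simplex by reflections goes back to Spendley *et al.* (1962); see Cao *et al.* (2025) for a complexity analysis. Our steering rule is related to the reflection method of Motzkin and Schoenberg (1954). Comparing a model step with the sampling radius is standard in derivative-free optimization. The energy function used for Theorem 1 adapts that of Tadej and Tatjewski (2001).

## 2. Dual-Type Algorithms

Let $n\ge2$, and let $\mathcal C\subseteq\mathbb R^n$ be closed and convex with non-empty interior. The task is to minimize over $\mathcal C$ the plant performance $q(c)=Q(c,F_*(c))$, where the input-output map $F_*$ is unknown. A model $q_m(c,\alpha)$ is available, and its parameters $\alpha$ may be adapted in any way. We use the following assumptions:

**(A1)** $q\ge q_*$ on $\mathcal C$ for some $q_*\in\mathbb R$.

**(A2)** $q$ and all the functions $q_m(\cdot,\alpha)$ in use have gradients that are Lipschitz on $\mathcal C$, with a known constant $L>0$.

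Norms are Euclidean or spectral. The *window* at iteration $i\ge0$ is $W_i=(c_{i-n},\dots,c_i)$, and

$$A_i=[\,c_i-c_{i-1}\quad c_i-c_{i-2}\quad\cdots\quad c_i-c_{i-n}\,]. \tag{2}$$

The window is *admissible* if $A_i$ is nonsingular and $\operatorname{cond}A_i=\sigma_{\max}(A_i)/\sigma_{\min}(A_i)\le a$. A sequence is admissible if all its windows are. The *conditioning set* $\mathcal D_i$ consists of the points $c_{i+1}$ which make $W_{i+1}$ admissible.

A *dual algorithm* is any deterministic rule that produces an admissible sequence in $\mathcal C$. It selects each set-point, including the initial ones, from the known data and the earlier measurements.

One value $\tilde q_i$ is measured at each set-point, with $|\tilde q_i-q(c_i)|\le\delta$. Unless stated otherwise, $\delta=0$. As in eqn. (24) of Tadej and Tatjewski (2001), the gradient estimate $g_i$ solves

$$(c_i-c_{i-j})^Tg_i=\tilde q_i-\tilde q_{i-j},\qquad j=1,\dots,n. \tag{3}$$

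The 1994 algorithm applies these equations to the outputs instead. The two versions coincide when the output is the performance itself.

Put $D_i=\max_{1\le j\le n}\|c_i-c_{i-j}\|$. Each entry of $A_i^T(g_i-\nabla q(c_i))$ is at most $LD_i^2/2+2\delta$ in modulus. This gives the standard bound

$$\|g_i-\nabla q(c_i)\|\le\frac{\sqrt n\,(LD_i^2/2+2\delta)}{\sigma_{\min}(A_i)}. \tag{4}$$

For a penalty coefficient $\rho>0$, the *modified model* with gradient $g$ at $z$ is

$$f(c;z,g)=q_m(c,\alpha)+\big(g-\nabla q_m(z,\alpha)\big)^T(c-z)+\rho\|c-z\|^2. \tag{5}$$

**Algorithm 1.** The original dual algorithm (ISOPED), with the stopping test omitted:

1. Take an admissible window $W_0$ in $\mathcal C$ and set $i:=0$.
2. Compute $g_i$ from (3).
3. Let $c_{i+1}$ minimize $f(\cdot\,;c_i,g_i)$ over $\mathcal C\cap\mathcal D_i$. Measure at $c_{i+1}$, set $i:=i+1$ and go to Step 2.

An affine $q_m$ gives the linearized version, ISOPEDL.

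With $\Pi_{\mathcal C}$ the projection onto $\mathcal C$, stationarity is measured by

$$\chi(c)=\rho\,\big\|c-\Pi_{\mathcal C}\big(c-\nabla q(c)/\rho\big)\big\|.$$

This function vanishes exactly at the points satisfying the first-order optimality conditions. For $\mathcal C=\mathbb R^n$ it equals $\|\nabla q(c)\|$.

## 3. Geometric Properties of Admissible Sequences

Note that $a_n+1/a_n=\sqrt{n+3}$. We begin by comparing the newest point of a window with the oldest.

**Proposition 1.** *Let $W_i$ be admissible, and let $m$ be the mean of $c_{i-1},\dots,c_{i-n+1}$. Then $\|c_i-m\|\le\mu\|c_{i-n}-m\|$, where $\mu$ is the larger root of*

$$n\mu+1/\mu=\sqrt{4+(n-1)(a+1/a)^2}. \tag{6}$$

*Moreover, $\mu<1$ if and only if $a<a_n$.*

*Proof.* Put $u=c_i-m$ and $v=c_{i-n}-m$. The matrix $A_i$ maps the orthonormal vectors

$$e=(1,\dots,1,0)^T/\sqrt{n-1},\qquad e_n=(0,\dots,0,1)^T$$

to $\sqrt{n-1}\,u$ and $u-v$. The matrix with these two columns has singular values $s_1,s_2$ between $\sigma_{\min}(A_i)$ and $\sigma_{\max}(A_i)$. Hence $s_1^2+s_2^2\le(a+1/a)s_1s_2$. With $\phi$ the angle between $u$ and $v$, this reads

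$$(n-1)\|u\|^2+\|u-v\|^2\le(a+1/a)\sqrt{n-1}\,\|u\|\|v\|\sin\phi .$$

The ratio $k=\|u\|/\|v\|$ therefore satisfies

$$nk+1/k\le2\cos\phi+(a+1/a)\sqrt{n-1}\,\sin\phi\le\sqrt{4+(n-1)(a+1/a)^2},$$

so $k\le\mu$.

The function $nk+1/k$ increases for $k\ge1/\sqrt n$ and equals $n+1$ at $k=1$. Since $(n+1)^2-4=(n-1)(n+3)$, we have $\mu<1$ exactly when $(a+1/a)^2<n+3$. ■

**Corollary 1.** *Let $1\le a<a_n$ and $\omega=(1-\mu^2)/((n-1)a^2)$. Every finite or infinite admissible sequence satisfies*

$$\|A_i\|\le a(1-\omega)^{i/2}\|A_0\|,\qquad \sum_{i\ge1}\|c_i-c_{i-1}\|\le\frac{2a}{\omega}\|A_0\|. \tag{7}$$

*Proof.* For $i\ge-1$, let $I_i$ be the sum of squared distances of the $n$ points $c_{i-n+1},\dots,c_i$ from their mean. Fix $i\ge0$ and use the notation of the preceding proof. If $J$ is the corresponding sum for the $n-1$ points with mean $m$, then

$$I_i=J+\tfrac{n-1}{n}\|u\|^2,\qquad I_{i-1}=J+\tfrac{n-1}{n}\|v\|^2 .$$

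We have $v=A_iy$ with $y=(\frac1{n-1},\dots,\frac1{n-1},-1)^T$ and $\|y\|^2=\frac n{n-1}$. Thus

$$I_{i-1}-I_i\ge(1-\mu^2)\,\sigma_{\min}(A_i)^2 .$$

Further, $I_{i-1}$ is the squared Frobenius norm of $A_i(I-\mathbf 1\mathbf 1^T/n)$, where $\mathbf 1$ is the vector of ones. Therefore

$$(n-1)\sigma_{\min}(A_i)^2\le I_{i-1}\le(n-1)\sigma_{\max}(A_i)^2 .$$

It follows that $I_i\le(1-\omega)I_{i-1}$, and

$$\|A_i\|^2\le a^2I_{i-1}/(n-1)\le a^2(1-\omega)^i\|A_0\|^2 .$$

Finally, sum the inequalities $\|c_i-c_{i-1}\|\le\|A_i\|$, using $\sqrt{1-\omega}\le1-\omega/2$. ■

We next construct windows which attain the threshold. From now on,

$$\tau=\frac1{n+1},\qquad\gamma=(1+\tau/2)^{-1/2}.$$

Attach a positive number $r_k$, called a *radius*, to each set-point $c_k$. The window $W_i$ is *balanced* if

$$\begin{aligned}\|c_i-c_{i-n}\|^2&=r_i^2+(1-2\tau)r_{i-n}^2,\\ \|c_k-c_l\|^2&=r_k^2+r_l^2\quad\text{for every other pair of its points.}\end{aligned} \tag{8}$$

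By polarization, (8) is equivalent to

$$\|A_ix\|^2=r_i^2s^2+\sum_{j=1}^nr_{i-j}^2x_j^2-2\tau r_{i-n}^2\,s\,x_n,\qquad s=\mathbf 1^Tx. \tag{9}$$

Completing the square in $x_n$ shows that this form is positive definite when $r_i>\tau r_{i-n}$.

Let $\mathcal H_i$ be the hyperplane through $c_{i-n+1},\dots,c_i$. If $W_i$ is balanced and $r_{i+1}>\tau r_{i-n+1}$, the distances required of $W_{i+1}$ define a nondegenerate simplex with a facet congruent to $(c_{i-n+1},\dots,c_i)$. Hence exactly two points $c_{i+1}$ make $W_{i+1}$ balanced. They are mirror images in $\mathcal H_i$, and we call them the *candidates* of radius $r_{i+1}$.

A balanced window whose radii all equal $r$ is *critical, of radius $r$*. It is a regular simplex with one edge shortened by the factor $\sqrt{n/(n+1)}$, namely the edge from the newest to the oldest point.

**Proposition 2.** *Let $W_i$ be balanced.*

(a) *If it is critical, of radius $r$, then $\operatorname{cond}A_i=a_n$ and $\sigma_{\min}(A_i)^2\ge\frac89r^2$.*

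(b) *If $r_{i-n}=r$, $r_i=\gamma r$ and the other radii lie in $[\gamma r,r]$, then $\operatorname{cond}A_i\le a_n$.*

*Proof.* Put $\lambda=a_n^2$, so that $\lambda+1/\lambda=n+1$ and $n<\lambda<n+1$.

(a) For $r=1$, the form (9) is $\Phi(x)=\|x\|^2+s^2-2\tau sx_n$. Its matrix is the identity on the orthogonal complement of $e$ and $e_n$. On their span it is

$$\begin{bmatrix}n&n\tau\sqrt{n-1}\\ n\tau\sqrt{n-1}&2n\tau\end{bmatrix},$$

with trace $n\tau(n+3)$ and determinant $n^2\tau^2(n+3)$. The eigenvalues of this block are

$$\lambda_+=n\tau(1+\lambda)>1,\qquad\lambda_-=n\tau(1+1/\lambda)\in(1-\tau^2,1).$$

Their ratio is $\lambda$, and $\tau\le1/3$.

(b) Scale so that $r_i=1$ and $r_{i-n}^2=1+\eta$, where $\eta=\tau/2$. Since $\tau\le1/3$, we have $\tau^2(1+\eta)^2\le\eta$. Hence

$$\|A_ix\|^2\ge\|x\|^2+s^2-2\tau(1+\eta)sx_n+\eta x_n^2\ge\|x\|^2 .$$

For the upper bound, use $-2sx_n\le(\sqrt n-1)\|x\|^2$ and $\tau(\sqrt n-1)\le0.21$ to get

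$$\|A_ix\|^2\le\Phi(x)+\eta\big(\|x\|^2-2\tau sx_n\big)\le(\lambda_++0.605\,\tau)\|x\|^2 .$$

Finally, $\lambda-\lambda_+=\tau(1-1/\lambda)\ge\tau(1-a_2^{-2})>0.618\,\tau$. Thus $\|A_ix\|^2\le\lambda\|x\|^2$. ■

Consequently, for $a\ge a_n$, a critical window can be continued indefinitely. Its radius can also be reduced from $r$ to $\gamma r$ by appending $n+1$ candidates of radius $\gamma r$. The next result shows that the choice between the two candidates is enough to move the window anywhere. Let $o_i$ denote the circumcentre of $W_i$.

**Proposition 3.** *Let $W_i,W_{i+1},\dots$ be critical, of radius $r$. Their circumradii are less than $r$, and the following statements hold.*

(a) *Suppose each new point is a candidate nearest to a fixed point $p$. Then $\|o_k-p\|$ is non-increasing in $k$. If $\|o_i-p\|\le(4+l)r$ for a positive integer $l$, this distance is at most $4r$ after $3l(n+1)^2$ steps.*

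(b) *Suppose $w\ne0$ and each new point is a candidate maximizing $w^Tc$. Then $w^T(o_{i+n+1}-o_i)>0$.*

*Proof.* Take $r=1$. For $y=(y_0,\dots,y_n)^T$ with zero sum, (9) gives

$$\Big\|\sum_{j=0}^ny_jc_{i-j}\Big\|^2=y^T\Gamma y,$$

where $\Gamma$ is the identity matrix with the additional entries $\Gamma_{0n}=\Gamma_{n0}=\tau$. Define weights summing to one by

$$\pi_0=\pi_n=\frac{n+1}{n(n+3)},\qquad\pi_1=\dots=\pi_{n-1}=\frac{n+2}{n(n+3)}.$$

All entries of $\Gamma\pi$ equal $\pi_1$. Hence $\sum_j\pi_jc_{i-j}$ has squared distance $1-\pi_1<1$ from every vertex, and it equals $o_i$.

Put $S=\sum_{j=0}^{n-1}c_{i-j}$ and $v=c_{i-n}-\tau(S+c_i)$. The coefficient vector $y=(-2\tau,-\tau,\dots,-\tau,1)^T$ of $v$ satisfies $\Gamma y=(-\tau,\dots,-\tau,1-2\tau^2)^T$. Thus $v$ is perpendicular to $\mathcal H_i$, and

$$\|v\|^2=1+\tau-2\tau^2=\tau/\pi_n\in[1,9/8]. \tag{10}$$

A critical window remains critical when its order is reversed, so the same calculation gives the altitude of $W_{i+1}$ from $c_{i+1}$. Also, $o_i$ and $o_{i+1}$ both project onto the circumcentre $\bar o$ of the common facet. Therefore, for a sign $\sigma=\pm1$,

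$$c_{i+1}=\tau(S+c_{i-n+1})+\sigma v,\qquad o_i=\bar o+\pi_nv,\qquad o_{i+1}=\bar o+\sigma\pi_nv. \tag{11}$$

Write $p$, respectively $w$, as $\sum_j\beta_jc_{i-j}$ with $\sum_j\beta_j=h$, where $h=1$ in (a) and $h=0$ in (b). The normal component of $p-\bar o$, respectively of $w$, is $\beta_nv$. Both rules thus select $\sigma$ with $\sigma\beta_n=|\beta_n|$. Writing $\beta^\pm=\max(\pm\beta,0)$, we obtain from (10) and (11), in the respective cases,

$$\|o_{i+1}-p\|^2=\|o_i-p\|^2-4\tau\beta_n^-,\qquad w^T(o_{i+1}-o_i)=2\tau\beta_n^-. \tag{12}$$

The coefficients in the next window are found by substituting

$$\beta_nc_{i-n}=\tau\beta_n(S+c_i)+|\beta_n|\big(c_{i+1}-\tau(S+c_{i-n+1})\big).$$

The coefficient of the newest retained point $c_i$ increases by at most $\tau\beta_n^+$. No other retained coefficient increases.

During $n+1$ steps, every point of $W_i$ is discarded. Only in the first of these steps is one of them the newest retained point. Let $N=\sum_j\beta_j^-$, and let $T$ be the sum of the negative parts of their coefficients at the moments they are discarded. Since $\beta_n^+\le h+N$,

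$$T\ge N-\tau(h+N)\ge(2N-h)/3 .$$

In case (b), $N>0$, and (12) gives $w^T(o_{i+n+1}-o_i)=2\tau T>0$.

In case (a), monotonicity follows from (12). The distance $d=\|p-o_i\|$ is at most $\sum_j|\beta_j|=1+2N$, so $T\ge(d-2)/3$. For $d\ge4$,

$$\|o_{i+n+1}-p\|^2=d^2-4\tau T\le d^2-\tfrac23\tau d\le(d-\tau/3)^2 .$$

Thus each block of $n+1$ steps which starts at distance at least 4 reduces the distance by at least $\tau/3$. Hence $3l(n+1)$ blocks suffice. ■

## 4. Convergence Analysis

Consider first $\mathcal C=\mathbb R^n$. For $\theta>1$ close to one, let $\mathcal S_i$ be the set of all candidates with radii

$$\theta^{-1}r_i\le r_{i+1}\le\theta^{n+1}r_i .$$

Subtracting the equations (8) for $c_{i+1}$ from one another eliminates $r_{i+1}$. All these candidates therefore have the same projection $b_i$ onto $\mathcal H_i$. With $\nu_i$ a unit normal of $\mathcal H_i$, they form two segments:

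$$\mathcal S_i=\{b_i+t\nu_i:\ t_-\le|t|\le t_+\},\qquad r_{i+1}^2=t^2+\|b_i-c_i\|^2-r_i^2. \tag{13}$$

**Algorithm 2.** ISOPED restricted to two segments:

1. Take a critical window $W_0$ of any radius $r_0$ and set $i:=0$.
2. Compute $g_i$ from (3).
3. Let $c_{i+1}$ minimize $f(\cdot\,;c_i,g_i)$ over $\mathcal S_i$, and let $r_{i+1}$ be its radius. Measure at $c_{i+1}$, set $i:=i+1$ and go to Step 2.

**Theorem 1.** *Let $a>a_n$. There is $\theta_0=\theta_0(n,a)>1$ such that for each $\theta\in(1,\theta_0]$ some constant $\Lambda=\Lambda(n,\theta)$ has the following property. If $\mathcal C=\mathbb R^n$, (A1) and (A2) hold, and $\rho\ge\Lambda L$, then Algorithm 2 is well defined and:*

1. *$\mathcal S_i\subseteq\mathcal D_i$ for all $i$;*
2. *$\sum_i\|c_{i+1}-c_i\|^2<\infty$ and $\nabla q(c_i)\to0$;*
3. *for $0<\varepsilon\le\rho r_0$, we have $\|\nabla q(c_i)\|\le\varepsilon$ for some $i\le\Lambda\rho\,(q(o_0)-q_*+\rho r_0^2)/\varepsilon^2$.*

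*Proof.* The proof is given in the Appendix. ■

With constraints, the window needs room near the boundary. Let $\mathcal C_t$ be the closed convex set of centres of closed balls of radius $t$ contained in $\mathcal C$. Assume:

**(A3)** There are $\kappa\ge0$ and $\bar t>0$ such that $\operatorname{dist}(z,\mathcal C_t)\le\kappa t$ for all $z\in\mathcal C$ and $0<t\le\bar t$.

This holds with $\kappa=0$ for $\mathbb R^n$ and with $\kappa=\sqrt n$ for a box. It also holds for every bounded $\mathcal C$: contracting $\mathcal C$ towards the centre of a ball of radius $\bar t$ inside it gives $\kappa=\operatorname{diam}\mathcal C/\bar t$.

Put $M=2\sqrt n+5+9\kappa$, and let $P_r(z)$ be the projection of $z$ onto $\mathcal C_{9r}$. The next algorithm improves a reference point $z$ and makes the window follow it. A measurement is taken at every appended point. Two operations on critical windows of radius $r$ are used:

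- To *steer to $p$*, append a candidate of radius $r$ nearest to $p$. Repeat until the circumcentre is within $4r$ of $p$.
- To *travel from $p$ to $p'$*, divide the segment from $p$ to $p'$ into $\max(1,\lceil\|p'-p\|/r\rceil)$ equal parts. Steer to the far end of each part in turn.

**Algorithm 3.** A dual algorithm with a reference point:

1. Choose $z:=z_0\in\mathcal C$ and $r:=r_0\in(0,\bar t/9]$. Take a critical window $W_0$ of radius $r$ with circumcentre $P_r(z)$.
2. Compute $g_i$ from the current window $W_i$. Let $\hat c$ minimize $f(\cdot\,;z,g_i)$ over $\mathcal C$, and set $p:=P_r(z)$.
3. If $\|\hat c-z\|\ge4Mr$, set $z:=\hat c$. Otherwise append $n+1$ successive candidates of radius $\gamma r$, choosing either one each time; then set $r:=\gamma r$ and steer to $p$.
4. Travel from $p$ to $P_r(z)$ and go to Step 2.

**Theorem 2.** *Let (A1)–(A3) hold and $\rho\ge L$. Then Algorithm 3 has the following properties:*

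1. *it produces an infinite sequence in $\mathcal C$ with $\operatorname{cond}A_i\le a_n$ for all $i\ge0$;*
2. *if $\delta=0$, then $\chi(c_i)\to0$, so every accumulation point is stationary;*
3. *if $0<\varepsilon\le16\rho Mr_0$ and $\delta\le\varepsilon^2/(1280\rho M^2)$, then $\chi(c_i)\le\varepsilon$ for some*

$$i\le1200M(n+1)^2\,\frac{\rho\,(q(z_0)-q_*)}{\varepsilon^2}+35M(n+1)^3\Big(1+\ln\frac{16\rho Mr_0}{\varepsilon}\Big). \tag{14}$$

*Proof.* The proof is given in the Appendix. ■

Theorem 2 and Corollary 1 together give the main result.

**Theorem 3.** *Let $n\ge2$, $a\ge1$ and $L>0$.*

1. *If $a\ge a_n$, there is a dual algorithm with $\chi(c_i)\to0$ for every problem satisfying (A1)–(A3).*
2. *If $a<a_n$ and $\mathcal C=\mathbb R^n$, then for every dual algorithm there is a convex $q$ satisfying (A1) and (A2) such that $\|\nabla q(c_i)\|=1$ at every set-point produced.*

*Proof.* For the first statement, use Algorithm 3 with $\rho=L$.

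For the second, answer the first $n+1$ measurements with the first coordinate $c_{(1)}$ of the set-point. This determines $W_0$. By Corollary 1, there is a $T$ such that $W_0$ and all its admissible continuations lie in the half-space $c_{(1)}\ge-T$. Take

$$q(c)=c_{(1)}+\tfrac L2\big(\min(c_{(1)}+T,0)\big)^2 .$$

This function is convex, satisfies (A1) and (A2), and agrees with the answers given. Its gradient has norm one throughout the half-space. ■

The condition $a\ge a_n$ can be written as $n\le a^2+a^{-2}-1$. This gives the limits of 24 and 99 inputs quoted in the Introduction. The planar value $3.52$ is insufficient for every dual algorithm once $n\ge12$.

## 5. Counterexamples for the Original Algorithm

Algorithm 1 minimizes over the whole feasible part of the conditioning set. Near an active bound, this rewards small windows because they lie closer to the bound. The window can then collapse before reaching the optimum, as the Nelder–Mead simplex does in the examples of McKinnon (1998).

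Let $n=2$. For distinct points $x=c_{i-1}$ and $y=c_i$, the conditioning set is

$$\mathcal D(x,y)=\big\{c:\ \|c-x\|^2+\|c-y\|^2\le(a+1/a)\,|\det[\,c-x\ \ c-y\,]|\big\}. \tag{15}$$

For $x=(-1,0)$ and $y=(1,0)$, it consists of the two discs with centres $(0,\pm(a+1/a)/2)$ and radius $(a-1/a)/2$. Other pairs give similar figures (Tadej and Tatjewski, 2001, Corollary 1). Comparing $\|c-y\|$ and $\|x-y\|/\sqrt2$ with the singular values gives

$$\|x-y\|/(2a)\le\|c-y\|\le a\|x-y\|\qquad\text{for }c\in\mathcal D(x,y). \tag{16}$$

Call $c_{(2)}$ the *height* of $c$, and let $\mathcal P=\{c:c_{(2)}\ge0\}$. For distinct $x,y\in\mathcal P$, the compact set $\mathcal P\cap\mathcal D(x,y)$ contains one of the two disc centres, so it is non-empty. The pair $x,y$ is *$\vartheta$-flat* if both heights are at most $\vartheta\|x-y\|$.

**Proposition 4.** *For $a>1+\sqrt2$ there are $\vartheta,\eta>0$ with the following property. Let $c_{-1},c_0$ be $\vartheta$-flat, and put $\ell=\|c_0-c_{-1}\|$. For $j=1,2,3$, let $c_j\in\mathcal P\cap\mathcal D(c_{j-2},c_{j-1})$ have height within $\eta\ell$ of the least height in this set. Then $c_2,c_3$ is $\vartheta$-flat and $\|c_3-c_2\|\le\ell/2$.*

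*Proof.* We claim that for sufficiently small $\vartheta$ and all $\eta\le\vartheta$, the sets $\mathcal D(c_0,c_1)$ and $\mathcal D(c_1,c_2)$ meet the horizontal axis and $\|c_3-c_2\|\le\ell/2$.

Suppose not, and take counterexamples with $\vartheta\to0$. After scaling, horizontal translation and reflection, we may assume $\ell=2$, $c_{-1}\to(-1,0)$ and $c_0\to(1,0)$. By (16), we may also assume that $c_1,c_2,c_3$ converge. The limit of $c_1$ is $(0,1/a)$, the lowest point of the upper disc.

Put $b=a^{-2}$. In the limit, the condition $(t,0)\in\mathcal D(c_0,c_1)$ reads

$$(t-1)^2+t^2+b\le(1+b)|t-1| .$$

It holds exactly for $0\le t\le(1-b)/2$, and strictly inside this interval. Hence $\mathcal D(c_0,c_1)$ eventually meets the axis, and $c_2$ tends to a point $(t,0)$ with $t$ in this interval.

In the limit, the condition $(t-u,0)\in\mathcal D(c_1,c_2)$ reads

$$u^2+(t-u)^2+b\le(1+b)|u|. \tag{17}$$

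For $u>0$, this is $2u^2-(2t+1+b)u+t^2+b\le0$. The discriminant is

$$(1+b)^2-8b+4t(1+b-t),$$

which is positive because $a>1+\sqrt2$. Both roots are positive, so (17) has a strict solution. Hence $\mathcal D(c_1,c_2)$ eventually meets the axis, and $c_3\to(t-u,0)$ for some solution $u$ of (17).

Every solution of (17) satisfies $2u^2+b\le(2t+1+b)|u|\le2|u|$, so $|u|<1$. Thus eventually $\|c_3-c_2\|<1=\ell/2$. This contradiction proves the claim.

Fix such a $\vartheta$ and put $\eta=\vartheta/(2a)^3$. The heights of $c_2$ and $c_3$ are at most $\eta\ell$. By (16), this is at most $\vartheta\|c_3-c_2\|$. ■

**Theorem 4.** *Let $n=2$ and $a>1+\sqrt2$. There is $\xi_a>0$ with the following property. Suppose (A2) holds, $\mathcal C$ coincides with $\mathcal P$ near the origin, and*

$$\nabla q(0)=G\,(\xi,1)^T,\qquad G>0,\quad0<|\xi|<\xi_a .$$

*Then for every $\rho>0$ and every neighbourhood $U$ of the origin, there is a non-empty open set of admissible initial windows from which Algorithm 1 converges to a non-stationary point in $U$. The same holds with exact gradients in place of (3).*

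*Proof.* Take $\vartheta,\eta$ from Proposition 4, and put $K=a+a^2+a^3$ and $\xi_a=\eta/(4K)$. For an admissible window, (4) gives $\|g_i-\nabla q(c_i)\|\le aLD_i$. By (5), a sufficiently small closed ball $V\subseteq U$ about the origin therefore has these properties:

- $V\cap\mathcal C=V\cap\mathcal P$, and this set contains no stationary point;
- for every admissible window in $V\cap\mathcal C$, the function $c\mapsto f(c;c_i,g_i)/G-c_{(2)}$ is Lipschitz on $V\cap\mathcal C$ with constant $\eta/(2K)$.

Start from an admissible window in $V\cap\mathcal C$ whose last pair is $\vartheta$-flat, of length $\ell$. Require also that the ball of radius $2K\ell$ about $c_0$ lie in $V$. These conditions hold in a neighbourhood of any sufficiently small positive multiple of the window $((1,2+\vartheta),(-1,\vartheta),(1,\vartheta))$.

By (16), the next three conditioning sets lie within $K\ell$ of $c_0$. Each of the three minimizers thus has height within $\eta\ell$ of the least feasible height. Proposition 4 gives a new $\vartheta$-flat pair of length at most $\ell/2$, so the starting conditions hold again.

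By induction, the sequence stays in $V$ and has length at most $2K\ell$. It therefore converges to a point of $V\cap\mathcal C$. ■

The hypothesis is not exceptional. Suppose a plant has its optimum inside an edge of a box, with a non-zero gradient there. Then Theorem 4 applies at every non-stationary point of that edge sufficiently close to the optimum. The loss can also be large. For $q(c)=\xi c_{(1)}+c_{(2)}$ on $[-T,T]\times[0,T]$, the iterates stay near the origin, while the optimal value is $-|\xi|T$.

In higher dimensions, the algorithm can break down without any constraints.

**Proposition 5.** *Let $n\ge3$, $a\ge a_n$, $\mathcal C=\mathbb R^n$ and $\rho,L>0$. There are an admissible window $W_0$ and a quadratic $q$ with Hessian $LI$ such that Algorithm 1 with an affine model performs one iteration and then finds $\mathcal D_1$ empty.*

*Proof.* Since $a^2>n$, we can choose $\beta$ with

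$$\max\{1/a^2,\ n^2/a^2-n+1\}\le\beta<n/a^2<1 .$$

With $e$ as in the proof of Proposition 1, choose $c_{1-n},\dots,c_1$ so that

$$\|A_1x\|^2=\|x\|^2-(1-\beta)(e^Tx)^2 .$$

Then $\operatorname{cond}A_1=\beta^{-1/2}\le a$. For $y\in\mathbb R^{n-1}$, write $x(y)=(-\mathbf 1^Ty,\,y)\in\mathbb R^n$.

We first complete $W_0$. We have $\sum_jy_j(c_0-c_{-j})=A_1x(y)$, together with

$$\|y\|^2\le\|x(y)\|^2\le n\|y\|^2,\qquad(e^Tx(y))^2\le\|x(y)\|^2/n .$$

The matrix of the first $n-1$ columns of $A_0$ thus has squared condition number at most $n^2/(n-1+\beta)\le a^2$. Choose $c_0-c_{-n}$ orthogonal to these columns, with length equal to the largest singular value of that matrix. Then $W_0$ is admissible.

Now take

$$q(c)=-2\rho(c_1-c_0)^Tc+\tfrac L2\|c-o_0\|^2 .$$

The quadratic term is constant on $W_0$, so $g_0=-2\rho(c_1-c_0)$. The unconstrained minimizer of the modified model is then $c_1\in\mathcal D_0$, and the algorithm selects it.

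For any $c_2$, we have $A_2x(y)=A_1(y,0)$. The quotient $\|A_2x(y)\|^2/\|x(y)\|^2$ equals $\beta/n$ for $y=\mathbf 1$, and equals 1 for $y=(1,-1,0,\dots,0)$. Hence $(\operatorname{cond}A_2)^2\ge n/\beta>a^2$, and $\mathcal D_1=\emptyset$. ■

## 6. Conclusions

The conditioning constraint of dual ISOPE is compatible with global convergence exactly when $a\ge a_n$, a number of order $\sqrt n$. Below this value, the spread of the last $n$ set-points decreases at every step, whatever rule generates them. At and above it, convergence is achievable under (A1)–(A3) with gradients estimated from the last $n+1$ measurements. The parameter $a$ must therefore grow with the number of inputs, although enlarging it does not by itself make the original algorithm reliable.

The two convergent algorithms are designed to reach the threshold, and they have not been tested numerically. The constants in Theorem 1 are not explicit. The bound (14) depends on $n$ less favourably than the bounds for methods free of the conditioning constraint (Chaudhry *et al.*, 2026). Algorithm 3 also spends many set-points on moving the window between model optimizations, and a constrained counterpart of the simpler Algorithm 2 remains to be found. Drifting plants, output constraints and the error-based constraint of Marchetti *et al.* (2010) are not covered.

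## References

Brdyś M., Ellis J.E. and Roberts P.D. (1987): *Augmented integrated system optimization and parameter estimation technique: Derivation, optimality and convergence.* — IEE Proc.-D, Vol.134, No.3, pp.201–209.

Brdyś M. and Tatjewski P. (1994): *An algorithm for steady-state optimizing dual control of uncertain plants.* — Proc. 1st IFAC Workshop *New Trends in Design of Control Systems*, Smolenice, Slovakia, pp.249–254.

Bunin G.A., François G. and Bonvin D. (2013): *Sufficient conditions for feasibility and optimality of real-time optimization schemes – I. Theoretical foundations.* — arXiv:1308.2620.

Cao L., Hu W. and Wang J. (2025): *Complexity analysis of the regular simplicial search method with reflection and shrinking steps for derivative-free optimization.* — arXiv:2508.16561.

Chaudhry A., Scheinberg K. and Sun S. (2026): *Powell-style model-based derivative-free optimization with complexity guarantees.* — arXiv:2609.09441.

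Conn A.R., Scheinberg K. and Vicente L.N. (2009): *Introduction to Derivative-Free Optimization.* — Philadelphia: SIAM.

del Rio-Chanona E.A., Petsagkourakis P., Bradford E., Alves Graciano J.E. and Chachuat B. (2020): *Real-time optimization meets Bayesian optimization and derivative-free optimization: A tale of modifier adaptation.* — arXiv:2009.08819.

Gao W. and Engell S. (2005): *Iterative set-point optimization of batch chromatography.* — Comput. Chem. Eng., Vol.29, No.6, pp.1401–1409.

Marchetti A., Chachuat B. and Bonvin D. (2010): *A dual modifier-adaptation approach for real-time optimization.* — J. Process Control, Vol.20, No.9, pp.1027–1037.

Marchetti A.G., François G., Faulwasser T. and Bonvin D. (2016): *Modifier adaptation for real-time optimization—Methods and applications.* — Processes, Vol.4, No.4, Art.55.

McKinnon K.I.M. (1998): *Convergence of the Nelder–Mead simplex method to a nonstationary point.* — SIAM J. Optim., Vol.9, No.1, pp.148–158.

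Motzkin T.S. and Schoenberg I.J. (1954): *The relaxation method for linear inequalities.* — Canad. J. Math., Vol.6, pp.393–404.

Roberts P.D. (1979): *An algorithm for steady-state system optimization and parameter estimation.* — Int. J. Syst. Sci., Vol.10, No.7, pp.719–734.

Scheinberg K. and Toint Ph.L. (2010): *Self-correcting geometry in model-based algorithms for derivative-free unconstrained optimization.* — SIAM J. Optim., Vol.20, No.6, pp.3512–3532.

Spendley W., Hext G.R. and Himsworth F.R. (1962): *Sequential application of simplex designs in optimisation and evolutionary operation.* — Technometrics, Vol.4, No.4, pp.441–461.

Tadej W. and Tatjewski P. (2001): *Analysis of an ISOPE-type dual algorithm for optimizing control and nonlinear optimization.* — Int. J. Appl. Math. Comput. Sci., Vol.11, No.2, pp.429–457.

## Appendix

**Proof of Theorem 1.** Within a window, ratios of radii lie between $\theta^{-n(n+1)}$ and $\theta^{n(n+1)}$. As $\theta\to1$, the form (9) divided by $r_i^2$ tends uniformly to that of a critical window. For $\theta$ close to one, all the candidates therefore exist. They belong to $\mathcal D_i$ by Proposition 2(a), since $a>a_n$. This proves statement 1.

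Divide the iterations into *sweeps* $k=i,\dots,i+n$, where $i$ is a multiple of $n+1$. For one sweep, write

$$r=r_i,\quad o=o_i,\quad G=\nabla q(o),\qquad r'=r_{i+n+1},\quad o'=o_{i+n+1}.$$

*Step 1. The choice made in one iteration.* By continuity, Proposition 2(a) and (10), we may take $\theta_0$ so close to one that throughout each sweep

$$r/2\le r'\le2r,\qquad r/2\le t_-\le t_+\le2r,\qquad\sigma_{\min}(A_k)\ge r/2 .$$

All the points and circumcentres of the windows involved, and all points $b_k+t\nu_k$ with $|t|\le2r$, then lie within $Kr$ of $o$. Here $K\ge1$ depends only on $n$.

Orient $\nu_k$ so that $c_{k+1}=b_k+t_k\nu_k$ with $t_k>0$, and put $\varphi_k(t)=f(b_k+t\nu_k;c_k,g_k)$. By (4), (5) and (A2), after enlarging $K$,

$$|\varphi_k'(t)-G^T\nu_k-2\rho t|\le KLr\qquad\text{for }|t|\le2r. \tag{18}$$

Assume $\rho>2KL$. Then (18) has three consequences:

(i) $G^T\nu_k\le KLr$. This follows by integrating over $[-t_k,t_k]$, since $\varphi_k(t_k)\le\varphi_k(-t_k)$.

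(ii) If $\|G\|\le\rho r/2$, then $\varphi_k'>0$ on $[t_-,t_+]$, so $r_{k+1}=r_k/\theta$.

(iii) If $G^T\nu_k\le-5\rho r$, then $\varphi_k'<0$ on $[t_-,t_+]$, so $r_{k+1}=\theta^{n+1}r_k$.

*Step 2. Descent over a sweep.* There is $\zeta=\zeta(n)\in(0,1)$ with the following property. If $\theta\le1+\zeta$ and a unit vector $w$ satisfies $w^T\nu_k\ge-\zeta$ throughout a sweep, then $w^T(o'-o)\ge\zeta r$.

Indeed, otherwise take counterexamples with $\zeta\to0$, normalized by $r=1$ and $o=0$. A subsequence converges to a sweep of critical windows with $w^T\nu_k\ge0$ for all $k$ and $w^T(o'-o)\le0$. This contradicts Proposition 3(b).

Take $\theta_0\le1+\zeta$. Applying this property to $w=-G/\|G\|$ and using (i), we get

$$G^T(o'-o)\le-\zeta\|G\|r\qquad\text{whenever }\|G\|\ge KLr/\zeta. \tag{19}$$

For smaller $\|G\|$, use $G^T(o'-o)\le K\|G\|r$. In either case, (A2) gives, with $K_1=K_1(n)$,

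$$q(o')-q(o)\le-\zeta\|G\|r+K_1Lr^2. \tag{20}$$

*Step 3. The energy function.* Put

$$\mathcal E=q(o)+\frac{\zeta}{24}\rho r^2,\qquad X=\|G\|+\rho r,\qquad\zeta_1=\frac{\zeta(1-\theta^{-2})}{48}.$$

If $\|G\|\le\rho r/2$, then $r'\le r/\theta$ by (ii). Otherwise $\frac\zeta2\|G\|r\ge\frac\zeta4\rho r^2$, while the second term of $\mathcal E$ increases by at most $\frac\zeta8\rho r^2$. In both cases, (20) yields for the next value $\mathcal E'$

$$\mathcal E'-\mathcal E\le-\tfrac\zeta2\|G\|r-2\zeta_1\rho r^2+K_1Lr^2 .$$

Assume also $\rho\ge K_1L/\zeta_1$. Then $\mathcal E'-\mathcal E\le-\zeta_1Xr$. Summing over the sweeps and using (A1),

$$\sum Xr\le\big(q(o_0)-q_*+\rho r_0^2\big)/\zeta_1. \tag{21}$$

In particular $\sum r^2<\infty$, so $\sum_i\|c_{i+1}-c_i\|^2<\infty$.

*Step 4. The radius cannot collapse prematurely.* Put $K_2=10(n+1)K/\zeta$ and suppose $\|G\|\ge K_2\rho r$. Then (19) applies.

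Consecutive circumcentres have the same projection onto their common facet's hyperplane. Each difference $o_{k+1}-o_k$ is therefore parallel to $\nu_k$, and its length is at most $2Kr$. By (19), some $k$ in the sweep satisfies

$$|G^T\nu_k|\ge\frac{\zeta\|G\|}{2K(n+1)}\ge5\rho r .$$

By (i), this product is negative, so (iii) applies. Each of the other $n$ steps divides the radius by at most $\theta$. Hence $r'\ge\theta r$.

It follows that the radius increases in every sweep with $X>\varepsilon$ and $\rho r\le\varepsilon/(K_2+1)$. Also, $r'\ge r/2$ always. Along consecutive sweeps with $X>\varepsilon$, starting from radius $\bar r$, we thus have

$$r\ge\min\Big\{\bar r,\ \frac{\varepsilon}{2(K_2+1)\rho}\Big\}. \tag{22}$$

*Step 5. Conclusion.* Every set-point of a sweep satisfies $\|\nabla q(c_k)\|\le\|G\|+KLr\le X$. For $\varepsilon\le\rho r_0$, (21) and (22) bound the number of initial sweeps with $X>\varepsilon$ by

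$$\frac{2(K_2+1)\rho\,\big(q(o_0)-q_*+\rho r_0^2\big)}{\zeta_1\varepsilon^2}.$$

This proves statement 3 for a sufficiently large $\Lambda$.

The same two inequalities, applied from any later sweep, give $\liminf X=0$. From one sweep to the next, $G$ changes by at most $\rho r$, so $\|G\|^2$ changes by at most $2\rho Xr$. These changes are summable by (21). Hence $\|G\|$ converges, and its limit is zero. Since $r\to0$, we obtain $X\to0$, which completes statement 2. ■

**Proof of Theorem 2.** Call one pass through Steps 2–4 of Algorithm 3 a *cycle*. It is a *move* if $z$ is replaced by $\hat c$, and a *contraction* otherwise. Below, $z$, $r$ and $W_i$ refer to the beginning of the cycle, and $d=\hat c-z$.

*Step 1. Feasibility and the length of a cycle.* At the beginning of every cycle, the window is critical, of radius $r$, and its circumcentre is within $4r$ of $p=P_r(z)$. This holds initially and is restored by each travel. All steering operations terminate by Proposition 3(a). All windows have condition number at most $a_n$ by Proposition 2.

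Consider a travel at the current radius $r'\in\{r,\gamma r\}$. Every target lies in the convex set $\mathcal C_{9r'}$. The circumcentre starts and stays within $5r'$ of the current target. The new points are thus within $6r'$ of it, and belong to $\mathcal C$. Each target needs at most $3(n+1)^2$ points.

In a contraction, $\|c_i-p\|\le5r$ and all edges have length at most $\sqrt2\,r$. The $n+1$ appended points are therefore within $(5+2\sqrt2)r<9r$ of $p$. The new circumcentre is within $r$ of $c_{i+1}$, hence within $7.5r<9\gamma r$ of $p$. Steering back takes at most $15(n+1)^2$ points, all within $8.5r$ of $p$. Since $p\in\mathcal C_{9r}$, statement 1 follows.

Projections are non-expansive, so a move uses at most

$$3(n+1)^2(\|d\|/r+1)\le4(n+1)^2\|d\|/r \tag{23}$$

points. In a contraction, $\|P_{\gamma r}(z)-p\|\le9\kappa(1+\gamma)r\le19\kappa\gamma r$. It therefore uses at most

$$(n+1)+15(n+1)^2+3(n+1)^2(19\kappa+1)\le7M(n+1)^2 \tag{24}$$

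points.

*Step 2. Progress in a cycle.* Suppose $\delta\le\rho r^2/4$. By (4) and Proposition 2(a), $\|g_i-\nabla q(c_i)\|\le2\sqrt n\,\rho r$. Also, $\|c_i-z\|\le(5+9\kappa)r$. Hence

$$\|g_i-\nabla q(z)\|\le\rho Mr. \tag{25}$$

The function $f=f(\cdot\,;z,g_i)$ is $\rho$-strongly convex on $\mathcal C$, with $\nabla f(z)=g_i$. Optimality of $\hat c$ gives $\nabla f(\hat c)^Td\le0$, so $g_i^Td\le-\rho\|d\|^2$. In a move, $\|d\|\ge4Mr$, and (A2) and (25) give

$$q(z)-q(\hat c)\ge\tfrac\rho2\|d\|^2-\rho Mr\|d\|\ge\tfrac\rho4\|d\|^2\ge\rho Mr\|d\|. \tag{26}$$

In any cycle, $\hat c=\Pi_{\mathcal C}(\hat c-\nabla f(\hat c)/\rho)$ and $\|\nabla f(\hat c)-g_i-2\rho d\|\le L\|d\|$. Non-expansiveness of the projection and (25) yield

$$\chi(z)\le\rho\|d\|+\|\rho d-\nabla f(\hat c)+\nabla q(z)\|\le3\rho\|d\|+\rho Mr. \tag{27}$$

The function $\chi$ is $3\rho$-Lipschitz and $\|c_i-z\|\le Mr$. At the beginning of a contraction, where $\|d\|<4Mr$, we thus have

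$$\chi(c_i)\le16\rho Mr. \tag{28}$$

*Step 3. Convergence.* Let $\delta=0$. By (26) and (A1), only finitely many moves occur at each radius, so $r\to0$. The values $\|d\|^2$ are summable over the moves, and $\|d\|<4Mr$ in contractions. Hence $d\to0$, and (27) gives $\chi(z)\to0$.

By Step 1, every point generated in a cycle lies within $\|d\|+9(\kappa+1)r$ of $z$. Therefore $\chi(c_i)\to0$, which is statement 2.

*Step 4. The number of measurements.* Put $r_\varepsilon=\varepsilon/(16\rho M)\le r_0$. Consider the cycles up to and including the first contraction with $r\le r_\varepsilon$. All of them begin with $r\ge\gamma r_\varepsilon$. Since $\gamma^2\ge6/7$,

$$\delta\le\rho r_\varepsilon^2/5\le\rho r^2/4,$$

so Step 2 applies to them. By (26) and (A1), such a contraction does occur. By (28), it begins with $\chi(c_i)\le\varepsilon$.

By (23) and (26), the preceding moves use in total at most

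$$\frac{4(n+1)^2(q(z_0)-q_*)}{\rho M\gamma^2r_\varepsilon^2}\le1200M(n+1)^2\,\frac{\rho\,(q(z_0)-q_*)}{\varepsilon^2}$$

points. Since $\ln(1/\gamma)\ge\tau/5$, there are at most $1+5(n+1)\ln(r_0/r_\varepsilon)$ preceding contractions. Each is bounded by (24). Adding the two contributions gives (14). ■
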